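# Announcing the Size of Branch-and-Bound Trees in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how early an online estimate of the size of a Branch-and-Bound (B&B) tree can be trusted. We consider binary trees that do not depend on the order in which nodes are solved. An estimator sees only the explored part of the tree, but may randomize and choose the node order. It commits to one estimate, which must be within a fixed factor of the final size $m$, with a fixed probability, on every tree. Its *notice* is the number of nodes still unsolved at that moment.

We determine the best possible notice. For nonincreasing $\varepsilon$, notice $\varepsilon(m)\,m$ is achievable on all large trees if and only if $\sum_j\sqrt{\varepsilon(2^j)}$ converges. In particular, notice $m/(\log m)^\alpha$ is achievable exactly for $\alpha>2$. On trees of depth at most $n$, the largest fraction that can be guaranteed, up to rounding to whole nodes, is $\Theta(n^{-2/3})$. The optimal estimators are depth-first searches that postpone a few random nodes. The impossibility results hold regardless of computing power.

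## 1 Introduction

Estimates of the size of a B&B tree help a user decide whether to wait for a solver, and help a solver decide whether to restart [2]. Both decisions require knowing when the estimate has become reliable. Being accurate most of the time is not enough. Twice the number of solved nodes is within a factor of 2 of the final size during the last three quarters of every search, but the user cannot see when those three quarters begin.

Tree size estimation goes back to the random probes of Knuth [12], which were refined by Purdom [14] and Chen [6] and recently unified by Rote [15]. Online methods include the profile estimate [8], the weighted backtrack estimator [11] and the sum of subtree gaps [13]. Hendel, Anderson, Le Bodic and Pfetsch [10] combine such measures by machine learning. They report accuracy separately for three stages of the search, delimited by the *tree weight*. Since the tree weight is observable, their tables tell the user empirically when to believe an estimate. We study the worst-case version of this question.

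Several obstacles are known. Unless $\mathcal P=\mathcal{NP}$, an online 2-approximation must visit super-polynomially many nodes [10]. Stockmeyer [16] showed that polynomially many black-box queries in the depth do not suffice, even with randomization. Chaudhuri et al. [5] proved worst-case impossibility results for progress estimation of database queries. The familiar device of hiding a large subtree below a random leaf shows that a reliable estimator must solve a constant fraction of the tree. Faster algorithms need more, such as quantum queries [1] or a good a priori bound on the size of each subtree [7].

None of this says whether a classical estimator can reliably speak before the end on every tree, or how long before. We are not aware of earlier work on this question. In the model of Section 2, our main contributions are:

- a characterization of the achievable notice as a function of the tree size, which is the same for worst-case and for uniformly random trees (Theorem 12);
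- the optimal fraction $\Theta(h/n+1/h^2)$ for trees of depth at most $n$ and size between $2^h$ and $2^{2h}$, where $h\le n/2$ is large (Theorem 14);
- the optimal fractions $\Theta(n^{-2/3})$ for all trees of depth at most $n$ and $\Theta(1/\log^2M)$ for all trees of size at most $M$, with the notice rounded down (Corollary 15).

Section 2 introduces the model. Section 3 proves an inequality that limits every estimator, and Section 4 constructs an estimator. Section 5 shows that the two match.

## 2 B&B Search States and Notice

A *binary tree* is a finite rooted ordered tree in which every inner node has two children. We write $d(v)$ for the depth of a node $v$, $\operatorname{sib}(v)$ for its sibling, and $\ell(v)$ for the number of leaves in its subtree. The whole tree $T$ has $\ell$ leaves and $m=2\ell-1$ nodes. The path to $v$ includes the root and $v$. Logarithms are to base 2.

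Initially only the root is *open*. Each step *solves* one open node, which reveals whether it has children. If so, they become open. As in [10], $L_k$ and $F_k$ denote the open nodes and the solved leaves after $k$ steps.

We assume that $T$ is fixed in advance. This holds in B&B if the processing of a node depends only on its subproblem and the primal bound does not change, for example when proving infeasibility or the optimality of a known solution.

**Definition 1 (Estimator, Notice).** An *estimator* is a randomized algorithm that sees the explored part of $T$, selects the next open node, and at a step $\tau\le m$ of its choice announces one number $\hat m>0$. Fix $c>1$ and $0<\delta<1$. The announcement is *accurate* if $m/c\le\hat m\le cm$. The estimator *gives notice $t$* on $T$ if
$$\Pr[\hat m\text{ is accurate and }m-\tau\ge t]\ \ge\ 1-\delta .$$

Waiting for termination gives notice 0. All hidden constants, and all thresholds for "sufficiently large" parameters in Theorem 14 and Corollary 15, depend only on $c$ and $\delta$.

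Showing primal and dual bounds to the estimator does not help in the worst case. Given a binary tree of depth at most $n$, encode each leaf by its word $y\in\{0,1\}^d$ and impose
$$\sum_{i\le d:\,y_i=0}x_i+\sum_{i\le d:\,y_i=1}(1-x_i)\ \ge\ \tfrac12$$
on $x\in\{0,1\}^n$. Use the zero objective and branch in index order. The program has no integer solution, and the relaxation is infeasible at every leaf. At an inner node, setting the free variables to $\frac12$ is feasible. Hence the B&B tree is the given tree, and the bounds reveal nothing beyond its explored shape. Our impossibility results therefore cover every method based on the search states of [10], including the learned ones. They do not cover methods that read the constraints or the LP solutions.

We repeatedly use the union bound $1-\prod_i(1-y_i)\le\sum_i y_i$ for $y_i\in[0,1]$, and
$$1-e^{-y}\ge \frac y2,\qquad 1-\Bigl(1-\frac yb\Bigr)^b\le y-\frac{y^2}4\qquad(0\le y\le1,\ b\ge2).\tag{1}$$
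The second inequality follows by squaring $(1-y/b)^{b/2}\ge1-y/2$.

## 3 Hardness of Announcing the Tree Size Early

We construct a random tree whose open nodes carry a martingale weight. An early announcement needs open weight, and all possible values of $\hat m$ must share the same expected amount of it.

### 3.1 A Specific Random Tree

Fix an integer $\eta\ge1$ and $Q\in\{1,2,\dots\}\cup\{\infty\}$. A *block* of generation $g\ge0$ is a perfect binary tree of height $\eta_g:=\eta+\lfloor g/Q\rfloor$. Put
$$b_g:=2^{\eta_g},\qquad w_g:=\sqrt{b_g},\qquad \pi_g:=\frac1{w_gw_{g+1}} .$$
The tree starts with a block of generation 0. Each of the $b_g$ bottom nodes of a block of generation $g$ independently becomes the root of a block of generation $g+1$ with probability $\pi_g$. Otherwise it is a leaf.

Thus nodes branch independently, with a probability that depends only on their depth. For $\eta=1$ and $Q=\infty$, every non-root node branches with probability $\frac12$. This is the critical Galton–Watson tree, which is uniformly distributed given its size. Finite $Q$ imitates this tree with much smaller depth.

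### 3.2 Properties of the Random Tree

Let $X_g$ be the number of proper descendants of the root of a block of generation $g$, so that $m=X_0+1$. For $t>0$, let $\varphi_g(t):=1-\mathbb E\,e^{-X_g/t}$. Then
$$1-\varphi_g(t)=e^{-(2b_g-2)/t}\bigl(1-\pi_g\varphi_{g+1}(t)\bigr)^{b_g}.\tag{2}$$

**Proposition 2.** *The tree is almost surely finite, and*
$$1-e^{-w_g/\sqrt t}\ \le\ \varphi_g(t)\ \le\ 3w_g/\sqrt t .$$

*Proof.* For the upper bound, replace $X_G$ by 0 for a large $G$ and use backward induction on $g$. Let $y=3w_g/\sqrt t$. We may assume $y\le1$. By induction, $\pi_g\varphi_{g+1}(t)\le y/b_g$. Hence (1) and (2) give
$$\varphi_g(t)\le \frac{2b_g}t+y-\frac{y^2}4=y+\frac{2b_g}t-\frac{9b_g}{4t}\le y .$$
Monotone convergence as $G\to\infty$ proves the bound for the original tree. Letting $t\to\infty$ shows that the tree is almost surely finite.

For the lower bound, replace $X_G$ by the constant $w_G\sqrt t$, so that equality holds at $G$. Let $z=w_g/\sqrt t$ and $z'=w_{g+1}/\sqrt t\le2z$. By induction, $\varphi_{g+1}(t)\ge z'-z'^2/2$. Since $b_g\pi_g=z/z'$, we obtain $b_g\pi_g\varphi_{g+1}(t)\ge z-z^2$. Moreover, $(2b_g-2)/t\ge z^2$. Thus (2) gives $1-\varphi_g(t)\le e^{-z}$. As the tree is finite, the bound passes to the limit $G\to\infty$ by bounded convergence. □

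Call a pair of integers $(j,H)$ *admissible* if $j,H\ge\eta$ and $2^j\le2^{-10}Q^22^H$. Call the tree *$(j,H)$-typical* if $2^{j-12}\le m\le2^{j+13}$ and all its blocks have height at most $H$.

**Proposition 3.** *If $(j,H)$ is admissible, the tree is $(j,H)$-typical with probability at least $w_0\,2^{-j/2}/8$.*

*Proof.* Let $x=2^j$ and $A=2^{12}$. For every $X\ge0$,
$$1-e^{-X/x}\ \le\ \mathbf 1[x/A\le X\le Ax]+\tfrac2A\bigl(1-e^{-AX/x}\bigr)+2\bigl(1-e^{-X/(Ax)}\bigr).$$
Indeed, by (1) the second term covers $X<x/A$ and the third covers $X>Ax$. Take expectations with $X=X_0$. Proposition 2 and $x\ge w_0^2$ yield
$$\Pr[x/A\le X_0\le Ax]\ \ge\ \frac{w_0}{2\sqrt x}-\frac{12\,w_0}{\sqrt{Ax}}\ \ge\ \frac{w_0}{4\sqrt x}.$$

It remains to show that a block of height $H+1$ occurs with probability at most $w_0/(8\sqrt x)$. This is trivial for $Q=\infty$. Otherwise we follow the classical survival estimate for critical branching processes. Let $G$ be the first generation of height $H+1$, and let $\sigma_g$ be the probability that a block of generation $g$ leads to one of generation $G$, with $\sigma_G=1$. For $y=\sigma_{g+1}w_g/w_{g+1}\le1$, inequality (1) gives $\sigma_g\le y-y^2/4$. Hence $1/\sigma_g\ge1/y+1/4$, that is,
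$$\frac{w_g}{\sigma_g}\ \ge\ \frac{w_{g+1}}{\sigma_{g+1}}+\frac{w_g}4 .$$
The $Q$ generations of height $H$ alone give $w_0/\sigma_0\ge Q\,2^{H/2}/4$. By admissibility, this is at least $8\sqrt x$. □

Assign the root to the first block, and every other node to the block in which it is a non-root node. If $v$ is assigned to a block of generation $g$ and its subtree contains $i$ bottom nodes of that block, give it the *weight* $w(v):=i/w_g$. Let $W_k:=\sum_{v\in L_k}w(v)$.

**Proposition 4.** *Every estimator satisfies $\mathbb E\,W_\tau\le w_0$. Moreover, if all nodes of $L_\tau$ are assigned to blocks of height at most $H$, then for every $t>0$,*
$$\Pr[m-\tau\ge t\mid\text{history up to }\tau]\ \le\ W_\tau\Bigl(\frac6{\sqrt t}+\frac{4\cdot2^{H/2}}t\Bigr).$$

*Proof.* The estimator has seen only the branching decisions of solved nodes. Given the history, the subtrees of the open nodes therefore have their unconditional distributions.

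We have $W_0=w_0$. Solving a node that is not a bottom node preserves the total weight. Solving a bottom node removes weight $1/w_g$ and, with probability $\pi_g$, adds weight $w_{g+1}$. So $W_k$ is a nonnegative martingale, and optional stopping gives the first claim.

Let $v$ be open, with $i$ and $g$ as above, and let $m_v$ be the size of its subtree. This subtree consists of $2i-1$ nodes of the block and the descendants of $i$ bottom nodes. By Proposition 2,
$$\mathbb E\bigl[1-e^{-m_v/t}\bigr]\ \le\ \frac{2i}t+i\,\pi_g\varphi_{g+1}(t)\ \le\ w(v)\Bigl(\frac{2w_g}t+\frac3{\sqrt t}\Bigr).$$
The second claim follows because $m-\tau=\sum_{v\in L_\tau}m_v$ and
$$\mathbf 1[m-\tau\ge t]\le2\bigl(1-e^{-(m-\tau)/t}\bigr)\le2\sum_{v\in L_\tau}\bigl(1-e^{-m_v/t}\bigr).\qquad\square$$

### 3.3 Hardness Result

**Theorem 5.** *Let $\mathcal J$ be a set of integers. For $j\in\mathcal J$, let $(j,H_j)$ be admissible and let $\theta_j>0$. Suppose that, for each $j\in\mathcal J$, an estimator gives notice $\theta_j2^j$ on the random tree conditioned to be $(j,H_j)$-typical, where the probability is also taken over the tree. Then*
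$$\sum_{j\in\mathcal J}\min\Bigl\{\sqrt{\theta_j},\ \theta_j\,2^{(j-H_j)/2}\Bigr\}\ \le\ \frac{80\,(26+2\log c)}{1-\delta}.$$

*Proof.* Let $I_j=[2^{j-12}/c,\ 2^{j+13}c]$ and $e_j=\mathbb E\bigl[W_\tau\mathbf 1[\hat m\in I_j]\bigr]$. Every number lies in at most $26+2\log c$ of these intervals. By Proposition 4,
$$\sum_je_j\le(26+2\log c)\,w_0 .$$

Suppose that the tree is $(j,H_j)$-typical and the estimator succeeds. Then $\hat m\in I_j$, all open nodes are assigned to blocks of height at most $H_j$, and $m-\tau\ge\theta_j2^j$. The first two conditions are determined by the history up to $\tau$. Propositions 3 and 4 therefore imply
$$(1-\delta)\,\frac{w_0\,2^{-j/2}}8\ \le\ e_j\Bigl(\frac6{\sqrt{\theta_j2^j}}+\frac{4\cdot2^{H_j/2}}{\theta_j2^j}\Bigr).$$
Rearranging gives $e_j\ge\frac{1-\delta}{80}\,w_0\min\{\sqrt{\theta_j},\,\theta_j2^{(j-H_j)/2}\}$. Now sum over $j$. □

## 4 Estimation of Tree Size via Postponed Nodes

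Our estimator builds on *random depth-first search*, in which the two children of each node are visited in uniformly random order. This is a standard strategy in search games, see for example [3]. We speak of the *first* and the *second* child. We begin by explaining why the tree weight does not suffice.

### 4.1 Tree Weight

The tree weight [11, 2] after $k$ steps is $\omega_k:=\sum_{v\in F_k}2^{-d(v)}$. For $0<y<1$, let $\tau_y$ be the first step with $\omega_k\ge y$. The following calculation is a close relative of Knuth's unbiasedness argument.

**Proposition 6.** *Under random depth-first search, every binary tree satisfies*
$$y\ \le\ \mathbb E[\tau_y/m]\ \le\ y+(1+\log\ell)/m .$$
*There are arbitrarily large trees with $\Pr[\tau_y=m]\ge1-2(1-y)$.*

*Proof.* Just before $v$ is solved, the tree weight is uniform on the multiples of $2^{-d(v)}$ in $[0,1)$. Node $v$ is solved by step $\tau_y$ exactly if this value is less than $y$, which has probability between $y$ and $y+2^{-d(v)}$. The sum $\sum_v2^{-d(v)}$ equals one plus the entropy of the distribution $2^{-d(v)}$ on the leaves, so it is at most $1+\log\ell$.

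Now let $i$ be maximal with $2^{-i}>1-y$. Take a tree that starts with a path of $i$ inner nodes, each of which has a leaf child. With probability $1-2^{-i}\ge1-2(1-y)$, one of these leaves is solved last. In that case the tree weight stays below $y$ until the last step. □

For $y$ close to 1, announcing $\hat m=\tau_y$ is therefore reliable by Markov's inequality, but it may give no notice at all.

### 4.2 A Specific Depth-First Search

We obtain notice by setting a few nodes aside and announcing when nothing else is left. The difficulty is that their subtree sizes are unknown. We must set aside enough work with high probability, while each fixed node is cut off only with small probability.

Imagine the tree cut into $q^2$ pieces with $s$ leaves each. It then contains a chain of $q$ pieces or $q$ incomparable pieces. In the first case, a random depth-first search that descends along the chain leaves about half of the side branches on its stack. So in both cases there are about $q$ pieces' worth of incomparable subtrees. Postponing each with probability $p\gg1/q$ sets aside $s$ leaves at risk $p$. Algorithm 1 implements this idea without knowing the pieces, for all orders of magnitude of $s$ at once.

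The algorithm has a *base charge* $r\ge0$ and a family of *scales* $(s_j,q_j,p_j)$, where $s_j\ge1$ is an integer, $q_j\ge2$ and $p_j>0$. The base charge alone amounts to skipping nodes at random, much as in Purdom's partial backtracking [14].

Let $\bar T$ be the binary tree formed by all nodes that are popped from the stack. Its leaves are solved leaves and postponed nodes. Let $\bar\ell(v)\le\ell(v)$ count the leaves of $\bar T$ in the subtree of $v$, and let $\bar\ell$ be their total number. For $v\in\bar T$, define
$$a_j(v):=\begin{cases}\min\{\bar\ell(\operatorname{sib}(v))/s_j,\,1\},&\text{if $v$ is a second child,}\\0,&\text{otherwise,}\end{cases}$$
and let $A_j(v)$ be the sum of $a_j(u)$ over the path to $v$. Both values are known when $v$ is popped.

**Algorithm 1: Depth-first search with postponement**

```
1  S ← (root); χ(root) ← 0; all scales are active
2  while S is not empty do
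3      pop v from S
4      for each active scale j do
5          if A_j(v) ≤ q_j then add (p_j/q_j)·a_j(v) to χ(v)
6          else add p_j to χ(u) for all u in S, and deactivate j
7      with probability χ(v), postpone v
8      otherwise solve v; if it has children, give each the
           charge χ = r and push them in uniformly random order
9  announce the number of solved nodes; then solve the rest
```

We say that scale $j$ *fires* at $v$ if Line 6 is executed. On trees of depth at most $n$, define the *risk*
$$\beta:=rn+2\sum_jp_j .$$
If $r=0$, the first term is omitted and no depth bound is needed. We always choose parameters with $\beta\le1$.

### 4.3 Properties of the Algorithm

**Proposition 7.** *The charges $\chi(v)$ on any path from the root sum to at most $\beta$. The announcement is inaccurate with probability at most $\beta/(1-1/c)$.*

*Proof.* Base charges contribute at most $rn$ to a path. If $v$ is the deepest node of the path charged by scale $j$ in Line 5, then that line contributes at most $(p_j/q_j)A_j(v)\le p_j$. Line 6 is executed at most once per scale, and the stack contains at most one node of the path. This proves the first claim. In particular, the charges are valid probabilities.

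A fixed node is unsolved at the announcement only if a node on its path is postponed. The probability of this is at most the expected total charge of the popped nodes on that path. Thus $\mathbb E[m-\tau]\le\beta m$. Since $\hat m=\tau\le m$, Markov's inequality gives the second claim. □

Let $N$ be the number of leaves of $T$ in the subtrees of postponed nodes. Then $m-\tau\ge N$ and $\bar\ell\ge\ell-N$. For $s>0$, put
$$f_s(y):=\min\{y/s,1\},\qquad\Lambda_s:=\sum_{v\in\bar T}\chi(v)\,f_s(\ell(v)).$$

**Proposition 8.** *For all $\lambda\ge0$, we have $\Pr[N<s\text{ and }\Lambda_s\ge\lambda]\le e^{1-\lambda/2}$.*

*Proof.* If $\xi$ is a Bernoulli variable with mean $\chi$ and $0\le y\le1$, then (1) gives
$$\mathbb E\,e^{-\xi y}\le e^{-\chi y/2}.\tag{3}$$
Let $Z$ be the sum of $f_s(\ell(v))$ over the postponed nodes. Each charge is determined before its coin is tossed in Line 7. Applying (3) to the successive coins gives $\mathbb E\,e^{\Lambda_s/2-Z}\le1$. If $N<s$, then $Z<1$, and Markov's inequality finishes the proof. □

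The next proposition is the core of the analysis. It holds whatever other scales are in use.

**Proposition 9.** *Suppose that one of the scales is $(s,q,p)$, where $q^2\le2^j\le\ell<2^{j+1}$ for an integer $j$ and $s=\lfloor2^j/q^2\rfloor$. Then*
$$\Pr\Bigl[m-\tau<\frac m{8q^2}\Bigr]\ \le\ e^{1-pq/16}+7q^2e^{-q/8}.$$

*Proof.* We have $q^2\le\ell/s\le4q^2$ and hence $s\ge m/(8q^2)$. It suffices to bound $\Pr[N<s]$. Write $f=f_s$, and write $A$ for the function $A_j$ of this scale.

Draw the order of the children at all inner nodes of $T$ in advance. Let $D(v)$ be the sum of $f(\ell(\operatorname{sib}(u)))$ over the non-root nodes $u$ on the path to $v$. Let $B(v)$ be the same sum restricted to first children $u$. Then $D(v)$ is deterministic, and each of its terms enters $B(v)$ independently with probability $\frac12$. Consider the event
$$\mathcal G:\qquad B(v)\ge q/8\ \text{ for all $v\in T$ with }D(v)>q .$$

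*The event $\mathcal G$ is likely.* Call $v$ *heavy* if $\ell(v)\ge s$. The root is heavy, and so is every ancestor of a heavy node. Let $\mathcal M$ be the set of heavy nodes that are first on their path to satisfy $D\ge q-2$. Their subtrees are disjoint, so $|\mathcal M|\le\ell/s\le4q^2$.

Suppose that $D(v)>q$, and let $v'$ be the last heavy node on the path to $v$. The next node on the path, if there is one, contributes at most 1 to $D(v)$. The siblings of all later nodes have disjoint subtrees below that non-heavy node, so together they contribute at most 1. Hence $D(v')\ge q-2$, and the path to $v$ meets $\mathcal M$.

Since $B$ is nondecreasing along paths, $\mathcal G$ holds if $B\ge q/8$ on $\mathcal M$. For $u\in\mathcal M$, inequality (3) gives $\mathbb E\,e^{-B(u)}\le e^{-(q-2)/4}$, so $\Pr[B(u)<q/8]\le e^{1/2-q/8}$. Therefore $\mathcal G$ fails with probability at most $7q^2e^{-q/8}$.

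We now show that $\mathcal G$ and $N<s$ together imply $\Lambda_s\ge pq/8$. Proposition 8 then completes the proof.

*Case 1: The scale fires at some node $v$.* Then $D(v)\ge A(v)>q$. At that moment, the stack consists of the siblings of the first children on the path to $v$. Each of them receives charge $p$ and is popped later. Hence $\Lambda_s\ge pB(v)\ge pq/8$.

*Case 2: The scale never fires.* Then every second child in $\bar T$ is charged in Line 5. Denoting the first and second child of $u$ by $u'$ and $u''$, we get
$$\Lambda_s\ \ge\ \frac p{qs^2}\sum_{u\text{ inner node of }\bar T}\min\{\bar\ell(u'),s\}\cdot\min\{\bar\ell(u''),s\}.$$
Number the leaves of $\bar T$ in the order in which they are popped. There are at least $s(\bar\ell-s)$ pairs of leaves whose numbers differ by at most $s$. If such a pair has lowest common ancestor $u$, it consists of one of the last $s$ leaves below $u'$ and one of the first $s$ leaves below $u''$. So the sum is at least $s(\bar\ell-s)$. Since $\bar\ell>\ell-s$ and $q\ge2$,
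$$\Lambda_s\ge\frac pq\Bigl(\frac\ell s-2\Bigr)\ge\frac pq\,(q^2-2)\ge\frac{pq}2 .\qquad\square$$

For shallow trees, the base charge can do better.

**Proposition 10.** *If $T$ has depth at most $n$ and $2\le2n\le s\le\ell/2$, then*
$$\Pr[m-\tau<s]\ \le\ \exp\Bigl(1-\frac{r\ell}{4s}\log\frac s{2n}\Bigr).$$

*Proof.* Suppose that $N<s$, so that $\bar\ell>\ell/2\ge s$. Delete from $\bar T$ all nodes with $\bar\ell(v)\ge s$. These include the root, and all of them are inner nodes. There are at most $\bar\ell/s$ of them at each of the depths $0,\dots,n-1$. What remains is a forest of at most $2n\bar\ell/s$ binary trees, whose leaf numbers $k_i$ sum to $\bar\ell$.

In a binary tree with $k_i$ leaves, the leaf depths sum to at least $k_i\log k_i$. By convexity, the sum of $\bar\ell(v)$ over the forest is therefore at least
$$\sum_ik_i\log k_i\ \ge\ \bar\ell\log\frac s{2n}.$$
Each node of the forest has $\chi(v)\ge r$ and $f_s(\ell(v))\ge\bar\ell(v)/s$. Thus $\Lambda_s\ge\frac{r\ell}{2s}\log\frac s{2n}$, and Proposition 8 applies. □

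## 5 Comparison of Upper and Lower Bounds

### 5.1 Trees of Arbitrary Depth

**Proposition 11.** *Let $\varepsilon:\mathbb N\to(0,1]$ be nonincreasing with $\sum_j\sqrt{\varepsilon(2^j)}<\infty$. For suitable parameters, Algorithm 1 is accurate with probability at least $1-\delta/2$ on every binary tree. Moreover, it satisfies $m-\tau\ge\varepsilon(m)\,m$ with a probability that tends to 1 as $m\to\infty$, uniformly over all trees.*

*Proof.* Let $r=0$ and, for $j\ge1$,
$$q_j=\min\bigl\{j^2,\,(8\varepsilon(2^j))^{-1/2}\bigr\},\qquad\rho_j=\sum_{i\ge j}\frac1{q_i},\qquad p_j=\frac1{q_j\sqrt{\rho_j}},\qquad s_j=\Bigl\lfloor\frac{2^j}{q_j^2}\Bigr\rfloor .$$
The series $\sum_j1/q_j$ converges, so $q_j\to\infty$ and $p_jq_j\to\infty$. Since $p_j\le2(\sqrt{\rho_j}-\sqrt{\rho_{j+1}})$, the series $\sum_jp_j$ converges too.

Use the scales $j\ge j_0$, where $j_0$ is so large that $2\le q_j\le2^{j/2}$ for all of them and $\beta\le\delta(1-1/c)/2$. Proposition 7 gives the accuracy. For a large tree, apply Proposition 9 with $j=\lfloor\log\ell\rfloor$. Its error bound tends to 0, and $1/(8q_j^2)\ge\varepsilon(2^j)\ge\varepsilon(m)$. □

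**Theorem 12.** *For nonincreasing $\varepsilon:\mathbb N\to(0,1]$, the following are equivalent.*

1. *Some estimator gives notice $\varepsilon(m)\,m$ on every sufficiently large binary tree.*
2. *Some estimator gives notice $\varepsilon(m)\,m$ on a uniformly random binary tree with $m$ nodes, for all sufficiently large odd $m$. Here the probability is also taken over the tree, and the estimator is not told $m$.*
3. $\sum_j\sqrt{\varepsilon(2^j)}<\infty$.

*Proof.* Proposition 11 shows that 3 implies 1, and averaging shows that 1 implies 2.

Assume 2, and take $\eta=1$, $Q=\infty$ and $H_j=1$. Being $(j,1)$-typical is then a condition on $m$ alone, and the random tree is uniform given $m$. For all large $j$, the hypothesis of Theorem 5 thus holds with $\theta_j=2^{-12}\varepsilon(2^{j+13})$. Since
$$\min\bigl\{\sqrt{\theta_j},\ \theta_j2^{(j-1)/2}\bigr\}\ \ge\ \sqrt{\theta_j}-2^{-(j-1)/2},$$
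the series $\sum_j\sqrt{\theta_j}$ converges. This is 3. □

The criterion depends on neither $c$ nor $\delta$. An estimate within 1% with probability 0.99 allows the same notice functions as an estimate within a factor of 1000 with probability 0.01.

The series in Theorem 12 also appears in the test of Dvoretzky and Erdős [9] for the escape rate of three-dimensional Brownian motion. This is natural, since the number of open nodes of a critical Galton–Watson tree is a random walk (see, e.g., [4]), and a walk conditioned to stay positive behaves like the modulus of that motion. Theorem 12 shows that no family of binary trees imposes a stricter criterion.

### 5.2 Trees of Bounded Depth

**Proposition 13.** *There are constants $K,\kappa,\ell_0>0$ with the following property. For every integer $R\ge1$ and every $n\in\{1,2,\dots\}\cup\{\infty\}$, there is one estimator that, on trees of depth at most $n$, gives*

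1. *notice $\lfloor m/(8K^2R^2)\rfloor$ if $\ell\le2^R$, and*
2. *notice $\kappa\,m\log m/n$ if $\ell\ge\max\{n^4,\ell_0\}$.*

*Proof.* Let $\beta_0=\delta(1-1/c)/6$, $r=\beta_0/n$ and $q=KR$. Use the scales $(\lfloor2^j/q^2\rfloor,\,q,\,\beta_0/R)$ for all $j\le R$ with $2^j\ge q^2$. The risk is at most $3\beta_0$. By Proposition 7, the announcement is inaccurate with probability at most $\delta/2$.

Claim 1 requires only accuracy if $m<8q^2$. Otherwise $j=\lfloor\log\ell\rfloor$ is one of the scales. The error bound of Proposition 9 is then $e^{1-\beta_0K/16}+7q^2e^{-q/8}$. Since $q\ge K$, this is at most $\delta/2$ for large $K$.

For Claim 2, choose $0<\zeta\le\frac12$ with $e^{1-1/(8\zeta)}\le\delta/2$, and let $s=\zeta r\ell\log\ell$. Since $\log\ell\le n$, we have $s\le\ell/2$. If $\ell\ge n^4$ and $\log\ell\ge2/(\zeta\beta_0)$, then $s/(2n)\ge\sqrt\ell$. Proposition 10 thus gives $\Pr[m-\tau<s]\le e^{1-1/(8\zeta)}$. Finally, $\ell\ge\max\{m/2,\sqrt m\}$ implies $s\ge(\zeta\beta_0/4)\,m\log m/n$. □

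For integers $n$ and $h$, let $\varepsilon^*(n,h)$ be the supremum of all $\varepsilon$ such that some estimator gives notice $\varepsilon m$ on every binary tree of depth at most $n$ with $2^h\le m\le2^{2h}$. The estimator may depend on $n$ and $h$.

**Theorem 14.** *For all sufficiently large $h$ and all $n\ge2h$,*
$$\varepsilon^*(n,h)=\Theta\Bigl(\frac hn+\frac1{h^2}\Bigr).$$

*Proof.* We first show achievability, using Proposition 13 with $R=2h$. If $h^3\ge n$, then $\ell\ge2^{h-1}\ge\max\{n^4,\ell_0\}$ for large $h$. Claim 2 gives the fraction $\kappa h/n$, and $h/n\ge1/h^2$. If $h^3<n$, Claim 1 gives a fraction $\Omega(1/h^2)$, and $1/h^2>h/n$.

Conversely, suppose that an estimator achieves the fraction $\varepsilon>0$. Extend it arbitrarily to all other trees. Since $\varepsilon\le1$, we may assume $n\ge64h$. Put
$$J=\Bigl\lfloor\min\Bigl\{\frac h2,\ \frac n{64h}\Bigr\}\Bigr\rfloor,\qquad\eta=h+12,$$
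and let $Q$ be the largest power of 2 with $Q\le\min\{h,\,n/(2Jh)\}$. For large $h$, we have $Q\ge32$. Consider the $J$ pairs
$$(j,H)\quad\text{with}\quad\eta\le H<\eta+J,\qquad j=H+2\log Q-10 .$$
They are admissible. A tree that is typical for one of them satisfies
$$2^h\le m\le2^{h+J+2\log h+14}\le2^{2h}.$$
It has at most $QJ$ generations, each of height at most $2h$, so its depth is at most $n$.

Theorem 5 therefore applies with $\theta_j=2^{-12}\varepsilon$. Since $2^{(j-H)/2}=Q/32$, it gives $J\min\{\sqrt\varepsilon,\,\varepsilon Q\}=O(1)$, that is,
$$\varepsilon=O\Bigl(\frac1{J^2}+\frac1{QJ}\Bigr).$$
By the choice of $Q$, we have $QJ\ge\frac12\min\{J^2,\,n/(2h)\}$. By the choice of $J$, we have $1/J^2=O(1/h^2+h^2/n^2)$. As $h\le n$, this yields $\varepsilon=O(1/h^2+h/n)$. □

The two terms balance at $h\approx n^{1/3}$. The hardest trees of depth $n$ thus have $2^{\Theta(n^{1/3})}$ nodes.

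**Corollary 15.** *Consider the supremum of all $\varepsilon$ such that one estimator gives notice $\lfloor\varepsilon m\rfloor$ on every tree of a given class. For sufficiently large $n$ and $M$, it is*

1. *$\Theta(n^{-2/3})$ for the binary trees of depth at most $n$;*
2. *$\Theta(1/\log^2M)$ for the binary trees with at most $M$ nodes.*

*Proof.* For the first class, use Proposition 13 with $R=\lceil n^{1/3}\rceil$. Claim 1 covers the trees with $\ell\le2^R$. For large $n$, Claim 2 covers all others, with a fraction of at least $\kappa R/n$. For the second class, use Claim 1 with $R=\lceil\log M\rceil$ and $n=\infty$.

Conversely, $\lfloor\varepsilon m\rfloor\ge(\varepsilon-2^{-h})\,m$ whenever $m\ge2^h$. Hence $\varepsilon\le2^{-h}+\varepsilon^*(n,h)$ if the class contains all trees in the definition of $\varepsilon^*(n,h)$. Apply Theorem 14 with $h=\lceil n^{1/3}\rceil$ for the first class, and with $h=\lfloor\frac12\log M\rfloor$ and $n=h^3$ for the second. □

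## 6 Conclusion and Outlook

We determined how long before termination the size of a fixed binary search tree can be announced reliably from its explored part. No estimator can guarantee to leave a constant fraction of every large tree unsolved. However, a depth-first search that postpones a few nodes leaves $m/(\log m)^\alpha$ nodes for any $\alpha>2$, and it solves no additional node. For variable branching on $n$ binary variables, the optimal fraction is $\Theta(n^{-2/3})$. It follows that the early accuracy observed in [10] rests on properties of the instances that no worst-case analysis of search states can replace.

Our constants are large, and we have not tested Algorithm 1 in a solver. The analysis counts nodes rather than time, and it does not cover runs in which new incumbents or learned information change the tree. Extending it to such runs is a natural next step. It would also be useful to identify conditions on B&B trees, checkable during the search, under which a constant fraction of notice becomes possible.
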